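# The Price of Adaptivity in Linear Regression Without a Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear regression in which the noise has conditional $\alpha$-moment at most $\sigma^\alpha$, with $\alpha\in(1,2]$ and $\sigma$ both unknown. In mean estimation, and in regression with a least favorable design, not knowing these parameters costs only a constant factor. We show that this fails for a given covariate distribution, and we determine what is possible instead.

For every covariate distribution and every norm, a family of error bounds indexed by $(\alpha,\sigma)$ is attainable by one estimator if and only if it satisfies an explicit inequality for each pair of indices. With $n$ samples in dimension $d$ and failure probability $\delta$, this characterization is sharp up to absolute constants in the error and the sample size whenever $L=\log(1/\delta)\ge d+\log\log n$.

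It follows that adapting to either parameter alone is free. Adapting to both costs a factor of order $(n/L)^{1/4}$ in the worst case, even under a bounded fourth moment, and $(n/L)^{(m-2)/m^2}$ for covariates with tail index $m$. For a fixed covariate distribution, we give a moment condition that is necessary and sufficient for free adaptation.

## 1 Introduction

The median-of-means estimator needs no information about the tails of the data. If the central $\alpha$-moment is at most $\sigma^\alpha$, its error is of order $\sigma(\log(1/\delta)/n)^{(\alpha-1)/\alpha}$, and knowing $\alpha$ and $\sigma$ would not improve this (Bubeck et al., 2013; Devroye et al., 2016). Tajdini, Lee, Scarlett and Jamieson (2026) recently proved a counterpart for linear regression in the following model.

**Assumption 1 (Linear model and error moment).** The $n$ samples are i.i.d. copies of $(x,y)$, where $x\sim\mathcal D_X$ takes values in $\mathbb R^d$ and
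$$
y=x^\top\theta^*+\varepsilon,\qquad \mathbb E[\varepsilon\mid x]=0,\qquad \mathbb E[|\varepsilon|^\alpha\mid x]\le\sigma^\alpha .
$$
Here $1<\alpha\le2$ and $\sigma>0$, and $\varepsilon$ need not be independent of $x$.

We call $c=(\alpha,\sigma)$ a *noise class* and write $\gamma=(\alpha-1)/\alpha\in(0,1/2]$. When they exist, let $\Sigma=\mathbb E[xx^\top]$, $\|v\|_\Sigma=(v^\top\Sigma v)^{1/2}$ and $K_4=\sup_{\|v\|_\Sigma=1}\mathbb E(x^\top v)^4$. For finite $K_4$ and large $n$, Tajdini et al. obtain
$$
\|\widehat\theta-\theta^*\|_\Sigma\lesssim_\alpha\sigma\Big(\frac{d+\log(1/\delta)}n\Big)^{\gamma} \tag{1}
$$
without knowing the class. They prove matching lower bounds for particular covariate distributions.

For other covariate distributions, (1) can be far from the best rate. When the noise has no variance, a few extreme covariates may be more informative than all the others, and the right weight to give them depends on $\alpha$.

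We therefore fix $\mathcal D_X$, a norm $\|\cdot\|$, and a set $\mathcal C$ of classes, and use the following definitions.

- A *profile* is a function $r:\mathcal C\to(0,\infty]$.
- A profile is *attainable* if one estimator satisfies $\Pr(\|\widehat\theta-\theta^*\|>r(c))\le\delta$ for every $c\in\mathcal C$ and every distribution obeying Assumption 1 with class $c$. The estimator may depend on $\mathcal D_X$ and $\delta$.
- The *oracle risk* $R_n(c)$ is the infimum of the attainable values when $\mathcal C=\{c\}$.
- The *price of adaptation* over $\mathcal C$ is the infimum of all $A$ for which $A\cdot R_n$ is attainable.

We ask:

> *Which profiles are attainable for a given covariate distribution? In particular, can one estimator match the oracle risk for all $(\alpha,\sigma)$?*

The obstruction is as follows. Noise of class $c$ can hide a shift of order
$$
b_c(p)=\sigma p^\gamma
$$
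in the mean of $y$ behind an event of probability $p$. We call $b_c$ the *envelope* of $c$. When two envelopes cross, one class is better at hiding small shifts and the other is better at hiding large ones. A change $v$ in the parameter causes small shifts $x^\top v$ at typical covariates and large shifts at extreme ones. Two hypotheses from different classes can therefore each hide part of the change.

With $U$ uniform on $[0,1]$ and independent of $x$, this is measured by
$$
H_{c,c'}(v)=\Pr\big(|x^\top v|>b_c(U)\vee b_{c'}(U)\big)
=\mathbb E\min\Big\{1,\Big(\frac{|x^\top v|}{\sigma}\Big)^{1/\gamma},\Big(\frac{|x^\top v|}{\sigma'}\Big)^{1/\gamma'}\Big\}
$$
and by the modulus
$$
\omega_{c,c'}(t)=\sup\{\|v\|:H_{c,c'}(v)\le t\}.
$$

Throughout, $\delta\le1/4$, $n\ge3$, and
$$
L=\log(1/\delta),\qquad k=d+L+\log\log n .
$$
The symbols $\vee,\wedge$ denote maximum and minimum. The symbols $\lesssim,\asymp$ hide absolute constants unless stated otherwise. We call $L\ge d+\log\log n$ the *high-confidence regime*; there $k\le 2L$. Lowering $\delta$ to $e^{-d}$ changes (1) only by a constant.

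Our main result is that, in this regime, the obstruction above is the only one.

**Proposition 1 (Informal).** *There is an absolute constant $C$ such that, for every covariate distribution, norm and set of classes,*
$$
r\text{ is attainable}\ \Longrightarrow\ r(c)+r(c')\ge\tfrac12\,\omega_{c,c'}\big(\tfrac L{4n}\big)\ \text{ for all }c,c',
$$
$$
r(c)+r(c')\ge\omega_{c,c'}\big(\tfrac{Ck}n\big)\ \text{ for all }c,c'\ \Longrightarrow\ Cr\text{ is attainable}.
$$

Evaluating the modulus answers the second question.

**Proposition 2 (Informal).** *In the high-confidence regime, adaptation is free if either $\alpha$ or $\sigma$ is known. If neither is known, the worst-case price is of order $(n/L)^{1/4}$. This price is necessary in every dimension for some covariate distribution with $K_4\le300$.*

**Contributions.**

- We characterize the attainable profiles with no assumption on the covariates (Theorems 1 and 3). One algorithm attains all of them. Apart from $\delta$, it needs only a ranking of the classes.
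- We compute the price of adaptation in the worst case and for power-law covariates, and we determine when it stays bounded (Table 1).
- We show that (1) is optimal for *every* design with bounded $K_4$ in a restricted sense. In the high-confidence regime, an estimator that attains (1) at $\alpha=2$ for all $\sigma$ cannot beat it at any other $\alpha$ (Corollary 5).
- We give a polynomial-time estimator that attains the power-law trade-off in every fixed dimension, at every confidence level (Theorem 2).

| Covariates | Unknown | Price | Corollary |
|---|---|---|---|
| Arbitrary | $\alpha$ only, or $\sigma$ only | $O(1)$ | 1 |
| Worst case, with or without $K_4\le300$ | both | $\Theta((n/L)^{1/4})$ | 1, 3 |
| Tail index $m>2$ | both | $\Theta((n/L)^{(m-2)/m^2})$ | 4 |
| Fixed law with $\Sigma\succ0$ | both, with $\alpha\ge\alpha_0$ | bounded iff $\mathbb E\lvert x^\top v\rvert^{\alpha_0/(\alpha_0-1)}<\infty$ for some $v\ne0$ | 5 |

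*Table 1. The price of adaptation in the high-confidence regime. The upper bounds in the first two rows compare with an oracle that has a constant fraction of the samples.*

### 1.1 Related Work

**Heavy-tailed regression.** The closest work is Tajdini et al. (2026). Our lower bound uses rare responses, as do theirs and that of Devroye et al. (2016). Sun et al. (2020) study Huber regression under an $\alpha$-moment. El Hanchi et al. (2024) study minimax quantile risk for a given covariate distribution under finite variance.

Under stable noise, it is classical that the best linear unbiased weights depend on the stability index (Blattberg and Sargent, 1971). Samorodnitsky et al. (2007) analyze linear estimators with heavy-tailed regressors. We know of no earlier result on the cost of adapting to $(\alpha,\sigma)$ for a given design.

**Adaptation.** Two-point moduli go back to Donoho and Liu (1991). Cai and Low (2005) use a between-class modulus to describe adaptive estimation of linear functionals in Gaussian white noise. Our $\omega_{c,c'}$ is an analogue for noise classes and vector parameters.

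Selecting the most favorable model that survives pairwise comparisons follows Lepski (1990) and Goldenshluger and Lepski (2011). Unknown moments are also costly in heavy-tailed bandits, where the cost arises through exploration (Genalti et al., 2024; Genalti and Metelli, 2026).

**Uniform tests.** Our tests resemble regression depth (Rousseeuw and Hubert, 1999) and $\rho$-estimation (Baraud et al., 2017). A direct VC argument for such tests gives $d\log n$ where we need $d$. We avoid this loss with Lemma 1, which is related to containers for halfspaces (Dutta et al., 2022). Its proof uses random sampling in the manner of Clarkson and Shor (1989).

## 2 Adaptive Algorithms

### 2.1 Estimation Under Arbitrary Covariates

The algorithm tests candidate parameters against the larger of two envelopes. Among the candidates that pass, it prefers the one whose class has the smallest value of $r$. It has three ingredients.

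**Rounded envelopes.** Let $J=\lceil\log n\rceil$. Round $\gamma$ down to a multiple $\tilde\gamma$ of $1/(2J)$, and round $\sigma$ up to a power of two $\tilde\sigma$. Put $\tilde b_c(p)=\tilde\sigma\,(p\vee n^{-1})^{\tilde\gamma}$. Then
$$
b_c\le\tilde b_c\ \text{ on }[0,1],\qquad \tilde b_c\le4b_c\ \text{ on }[1/n,1]. \tag{2}
$$
For $b=\tilde b_c\vee\tilde b_{c'}$ and $t\in[0,\infty]$, define
$$
\phi(t)=\Pr(b(U)<t),\qquad \lambda(t)=\frac{\phi(t)}{b(\phi(t))},\qquad \mu_b=\sum_{i=1}^n\operatorname{Law}\big(x_i/b(U)\big).
$$
The covariates are held fixed in $\mu_b$, so it is a measure of total mass $n$. For a measure $\mu$ on $\mathbb R^d$, we write $\mu\{\cdot\}$ for the mass of the points $z$ satisfying the condition in braces.

**Random windows.** A *window* is a function $g$ that equals $|z^\top a|$ on a subspace $V\subseteq\mathbb R^d$ and $+\infty$ off it. Windows limit the weight that a test may put on each sample. For a finite measure $\mu$, let $\pi_\mu$ be the law of the window drawn as follows.

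1. Draw an integer $l\ge0$ with probability $2^{-l-1}$.
2. Draw a Poisson process $\Pi$ with intensity $2^{-l}\mu$, and let $V$ be its span.
3. Draw $a$ uniformly from $K_\Pi=\{a\in V:|z^\top a|\le1\text{ for all }z\in\Pi\}$.

**Residual tests.** Let $\psi$ be clipping to $[-1,1]$. For an envelope $b$ and a window $g$, put $t_i(v)=g(x_i)\wedge|x_i^\top v|$ and
$$
W(g)=\sum_i\phi(g(x_i)),\qquad
T_g(\theta,v)=\sum_i\operatorname{sgn}(x_i^\top v)\,\psi\Big(\frac{\lambda(t_i(v))\,(y_i-x_i^\top\theta)}{1000}\Big).
$$
Let $\zeta\in(0,1)$ be the absolute constant fixed in Appendix B. The window $g$ *rejects* $\theta$ if $W(g)\ge d/\zeta$ and $\sup_v|T_g(\theta,v)|>W(g)/500$. We say that $\theta$ *passes* $b$ if
$$
\int e^{\zeta W(g)}\,\mathbf 1\{g\text{ rejects }\theta\}\,d\pi_{\mu_b}(g)\le e^{5k}.
$$

> **Algorithm 1: Ranked selection**
>
> *Input:* samples, confidence $\delta$, classes $\mathcal C$, ranking $r:\mathcal C\to(0,\infty]$.
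>
> 1. Call $(c',\theta)\in\mathcal C\times\mathbb R^d$ *feasible* if $\theta$ passes $\tilde b_{c'}\vee\tilde b_{c''}$ for every $c''\in\mathcal C$.
> 2. Take feasible pairs $(c_j,\theta_j)$ for which $r(c_j)$ tends to its infimum over feasible pairs.
> 3. Return a limit point of $(\theta_j)$, or $0$ if there is none.

As usual, we leave aside the measurability of suprema and selections.

**Theorem 1 (Attainable profiles).** *There is an absolute constant $C_0\ge1$ for which the following holds with $\eta=C_0k/n$. Let $\mathcal D_X$ be arbitrary, and let Assumption 1 hold with a class $c\in\mathcal C$. With probability at least $1-\delta$, simultaneously for all norms, Algorithm 1 satisfies*
$$
\|\widehat\theta-\theta^*\|\le8000\,\sup\{\omega_{c,c'}(\eta):c'\in\mathcal C,\ r(c')\le2r(c)\}. \tag{3}
$$
*In particular, if $r(c)+r(c')\ge\omega_{c,c'}(\eta)$ for all $c,c'\in\mathcal C$, then $24000\,r$ is attainable.*

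We keep the notation $\eta=C_0k/n$ and assume $\eta\le1/16$ in all corollaries. The first two rank the classes by the value $b_c(p)$ of their envelope at one *pivot* $p$. The resulting estimators use neither $\mathcal D_X$ nor the norm.

**Corollary 1 (Upper bound on the price).** *Run Algorithm 1 with $r(c)=b_c(\sqrt\eta)$, and let $n'=\lfloor L/(8\eta)\rfloor\asymp nL/k$. With probability at least $1-\delta$,*
$$
\|\widehat\theta-\theta^*\|\lesssim A\cdot R_{n'}(c).
$$
*Here $A=1$ if all classes in $\mathcal C$ share the same $\alpha$, or all share the same $\sigma$. If all their exponents $\gamma$ lie in $[\gamma_0,\gamma_1]\subseteq[0,1/2]$, one can take $A=(n/k)^{(\gamma_1-\gamma_0)/2}\le(n/k)^{1/4}$.*

For $s\in(0,1]$, define the quantile
$$
Q(s)=\sup\{t\ge0:\Pr(|x^\top v|\ge t\|v\|)\ge s\text{ for all }v\}.
$$

**Corollary 2 (Pivot estimators).** *Let $p\in[2\eta,1]$, and run Algorithm 1 with $r(c)=b_c(p)$. With probability at least $1-\delta$,*
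$$
\|\widehat\theta-\theta^*\|\lesssim\frac{\sigma p^\gamma}{Q(2\eta/p)} .
$$

The pivot $p\asymp\eta$ relies on typical covariates and gives a rate of the form (1). Larger pivots rely on fewer and more extreme covariates.

### 2.2 Estimation in Polynomial Time

Algorithm 1 is not computationally efficient. Corollary 2, however, has an efficient version that loses factors polynomial in $d$.

A *2-approximate barycentric spanner* of a finite spanning set in $\mathbb R^d$ is a subset of $d$ vectors that represents every vector of the set with coefficients in $[-2,2]$. One can be found in polynomial time (Awerbuch and Kleinberg, 2008). The last step below is the metric median of Hsu and Sabato (2016).

> **Algorithm 2: Median of means on extreme covariates**
>
> *Input:* samples, confidence $\delta$, pivot $p\in(0,1]$. Set $h=\lceil1/p\rceil$ and $G=\lceil8\log(2/\delta)\rceil$.
>
> 1. Repeat $hG$ times: find a 2-approximate barycentric spanner of the remaining covariates, record the parameter that interpolates these $d$ samples, and remove them.
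> 2. Average the recorded parameters in $G$ groups of size $h$.
> 3. Let $N(v)=\max_i|x_i^\top v|$, where $i$ ranges over the samples never removed.
> 4. Among the $N$-balls centered at a group average, find the smallest that contains more than half of the averages. Return its center.
>
> Return $0$ if the remaining covariates ever fail to span $\mathbb R^d$.

**Theorem 2 (Efficient pivot estimator).** *There is an absolute constant $C_2$ such that, under Assumption 1 and whenever $s=C_2dL/(pn)\le1$, Algorithm 2 satisfies*
$$
\|\widehat\theta-\theta^*\|\le\frac{96\,d^{3/2}\,\sigma p^\gamma}{Q(s)}
$$
*with probability at least $1-\delta$.*

### 2.3 Proofs

Theorem 1 rests on two lemmas, proved in Appendices A and B. The first says that a random window has a good chance of locating the set on which a given linear function is large. The bound does not involve the total mass of $\mu$, which is why no factor $\log n$ multiplies $d$.

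**Lemma 1 (Random windows).** *Let $\mu$ be a finite measure on $\mathbb R^d$, and suppose that $\mu\{|z^\top v|>2\}\ge d$. Then there is $s\ge\mu\{|z^\top v|>2\}$ such that the windows satisfying*
$$
\mu\{g(z)>1\}\le24s\qquad\text{and}\qquad\mu\{g(z)\wedge|z^\top v|>1\}\ge s/2 \tag{4}
$$
*have $\pi_\mu$-probability at least $\big(\frac d{30s}\big)^{2d}$.*

**Lemma 2 (Validity and power of the tests).** *Let Assumption 1 hold with class $c$. With probability at least $1-\delta$, the following holds for every class $c'$. The parameter $\theta^*$ passes $\tilde b_c\vee\tilde b_{c'}$, and every $\theta$ that passes it satisfies*
$$
H_{c,c'}\big((\theta-\theta^*)/8000\big)\le C_0k/n .
$$

*Proof of Theorem 1.* Work on the event of Lemma 2. The pair $(c,\theta^*)$ is feasible, so $r(c_j)\le2r(c)$ for all large $j$.

Since $(c_j,\theta_j)$ is feasible and $c\in\mathcal C$, the vector $\theta_j$ passes $\tilde b_{c_j}\vee\tilde b_c$. Lemma 2 then gives
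$$
\|\theta_j-\theta^*\|\le8000\,\omega_{c,c_j}(\eta)
$$
for every norm. If the right side of (3) is finite, the sequence $(\theta_j)$ is bounded and all its limit points satisfy (3). If it is infinite, there is nothing to prove.

For the last claim, the hypothesis bounds each term of the supremum in (3) by $3r(c)$. ∎

Theorem 2 is proved in Appendix C, and all corollaries are proved in Appendix D.

## 3 Lower Bound

**Theorem 3 (Pairwise lower bound).** *Let $\mathcal D_X$ and the norm be arbitrary, let $n\ge L$, and put $\ell=L/(4n)$. Every attainable profile satisfies*
$$
r(c)+r(c')\ge\tfrac12\,\omega_{c,c'}(\ell)\qquad\text{for all }c,c'\in\mathcal C .
$$

*Proof.* Fix $v$ with $H_{c,c'}(v)\le\ell$. We construct a distribution $P$ of class $c$ with parameter $0$, and a distribution $P'$ of class $c'$ with parameter $v/2$. Given $x$, put
$$
u=\tfrac12x^\top v,\qquad p_c=1\wedge(|x^\top v|/\sigma)^{1/\gamma},\qquad p=p_c\wedge p_{c'} .
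$$
If $u=0$, set $y=0$ under both distributions. Otherwise there are two cases.

- **Case $p_c\le p_{c'}$.** Under $P'$, set $y=u$. Under $P$, set $y=u$ with probability $1-p$ and $y=-u(1-p)/p$ with probability $p$.
- **Case $p_{c'}<p_c$.** Under $P$, set $y=0$. Under $P'$, set $y=0$ with probability $1-p$ and $y=u/p$ with probability $p$.

The conditional mean is $0$ under $P$ and $u$ under $P'$. In the first case the noise vanishes under $P'$, and it also vanishes under $P$ if $p=1$. If $p<1$, then $|u|=\sigma p^\gamma/2$, and the $\alpha$-moment of the noise under $P$ is at most
$$
|u|^\alpha(1+p^{1-\alpha})\le2|u|^\alpha p^{1-\alpha}=2^{1-\alpha}\sigma^\alpha\le\sigma^\alpha .
$$
The second case is symmetric.

The two distributions share a component of mass at least $1-\mathbb Ep=1-H_{c,c'}(v)\ge1-\ell$. Their $n$-fold products therefore share a component of mass at least
$$
(1-\ell)^n\ge4^{-n\ell}>\sqrt\delta\ge2\delta .
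$$
If $r(c)+r(c')<\|v\|/2$, the two success events are disjoint. The two failure probabilities then sum to more than $2\delta$, which contradicts attainability. Taking the supremum over $v$ completes the proof. ∎

Theorems 1 and 3 together prove Proposition 1. Taking $\mathcal C=\{c\}$ also identifies the oracle risk:
$$
\omega_{c,c}(\ell)\lesssim R_n(c)\lesssim\omega_{c,c}(\eta). \tag{5}
$$
In the rest of this section the norm is $\|\cdot\|_\Sigma$.

**Corollary 3 (Worst-case price).** *Let $0<\gamma_0<\gamma_1\le1/2$. In every dimension, there are a covariate distribution and two classes with these exponents for which the price of adaptation is*
$$
\gtrsim\sqrt{L/k}\;(n/k)^{(\gamma_1-\gamma_0)/2}.
$$
*There is also a covariate distribution with $K_4\le300$ for which the price over all classes is $\gtrsim\sqrt{L/k}\,(n/k)^{1/4}$.*

In the high-confidence regime this matches Corollary 1. The hard design depends on $n$. The next result shows that standard fixed designs also have a polynomial price.

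**Corollary 4 (Power-law covariates).** *Suppose that, for some $m>2$ and $B\ge1$,*
$$
B^{-1}t^{-m}\le\Pr(|x^\top v|\ge t\|v\|_\Sigma)\le Bt^{-m}\qquad\text{for all }t\ge1,\ v\ne0 .
$$
*Consider the high-confidence regime with $n/L$ large enough. The following hold with constants depending on $m$ and $B$, and in (i) and (ii) also on the exponents.*

*(i) For $\gamma\ne1/m$, the oracle risk is $R_n(c)\asymp\sigma(L/n)^{\gamma\vee(1/m)}$.*

*(ii) Let $\gamma_0<1/m<\gamma_1$ and $a_i=|\gamma_i-1/m|$. Suppose that one estimator is within a factor $A_i\ge1$ of the oracle risk at exponent $\gamma_i$, for $i=0,1$ and all $\sigma$. Then*
$$
A_0^{1/a_0}A_1^{1/a_1}\gtrsim n/L .
$$
*Conversely, every pair $A_0,A_1\ge1$ for which this product equals $n/L$ is attained up to constants.*

*(iii) The price of adaptation over all classes is $\asymp(n/L)^{(m-2)/m^2}$.*

*If the constants may also depend on $d$, these statements hold for every $\delta\le1/4$, and Algorithm 2 attains the upper bounds.*

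For example, the experiment of Tajdini et al. (2026) uses independent Student-$t_5$ coordinates. In fixed dimension these satisfy the hypothesis with $m=5$. For that design, an oracle beats (1) by a power of $n$ whenever $\alpha<5/4$, and the price of adaptation is of order $(n/L)^{3/25}$.

**Corollary 5 (When adaptation is free).** *Let $\Sigma$ be finite and positive definite.*

*(i) Suppose that $K_4<\infty$, and that an attainable profile satisfies $r(2,\sigma)\le A\sigma\sqrt{L/n}$ for all $\sigma>0$. Then, for every $(\alpha,\sigma)\in\mathcal C$,*
$$
r(\alpha,\sigma)\ge\frac{\sigma\,(L/n)^\gamma}{144A\sqrt{K_4}} .
$$

*(ii) Fix $\mathcal D_X$ and $\alpha_0\in(1,2)$, and let $\mathcal C=[\alpha_0,2]\times(0,\infty)$. Let $n\to\infty$ in the high-confidence regime with $L/n\to0$. The price of adaptation stays bounded if*
$$
\mathbb E|x^\top v|^{\alpha_0/(\alpha_0-1)}<\infty\quad\text{for some }v\ne0,
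$$
*and it tends to infinity otherwise.*

A finite fourth moment thus guarantees free adaptation over $\alpha\in[4/3,2]$, and over no larger interval.

**Remark 1 (Dependent noise).** The construction in Theorem 3 lets the noise law vary with $x$, as Assumption 1 permits. We make no claim about the smaller model in which the noise is independent of $x$.

## 4 Conclusion

Under weak moments, the error bounds that one regression estimator can guarantee simultaneously are governed by an explicit two-class modulus. The modulus shows that, with heavy-tailed covariates, design-specific optimality and adaptation to $(\alpha,\sigma)$ are in general incompatible, and it gives the order of the loss.

Two questions remain open. First, outside the high-confidence regime, our general necessary and sufficient conditions differ by a factor of order $k/L$ in the sample size. Second, we do not know whether the sharp dependence on $d$ in Theorem 1 can be obtained in polynomial time.

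## Appendix A. Proof of Lemma 1 (Random Windows)

**A leave-one-out bound.** Let $\Pi$ be a finite multiset. Define $q(z,\Pi)=1$ if $z\notin\operatorname{span}\Pi$. Otherwise, define $q(z,\Pi)=\Pr(|z^\top\xi|>1)$, where $\xi$ is uniform on $K_\Pi$. We claim that
$$
\sum_{z\in\Pi}q(z,\Pi\setminus z)\le2d. \tag{6}
$$

At most $d$ points lie outside the span of the others, and zero vectors contribute nothing. For each remaining $z$, let $S_z(t)=\Pr(|z^\top\xi|>t)$ with $\xi$ uniform on $K_{\Pi\setminus z}$. Measuring volumes in $\operatorname{span}\Pi$, we have
$$
1-S_z(1)=\operatorname{vol}K_\Pi/\operatorname{vol}K_{\Pi\setminus z}.
$$

For $t>0$, the sets $\{a\in K_{\Pi\setminus z}:1<|z^\top a|\le1+t\}$ lie in $(1+t)K_\Pi\setminus K_\Pi$. They are disjoint, because a point in the set indexed by $z$ violates only the constraint of $z$. Hence
$$
\sum_z\frac{S_z(1)-S_z(1+t)}{1-S_z(1)}\le(1+t)^d-1 .
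$$

By symmetry, $S_z(t)=2\Pr(z^\top\xi>t)$ for $t\ge0$. This function is log-concave by Prékopa's theorem, and $S_z(0)=1$. Therefore $S_z(1+t)\le S_z(1)^{1+t}$. Dividing the last display by $t$ and letting $t\downarrow0$ gives
$$
\sum_z\frac{S_z(1)\log(1/S_z(1))}{1-S_z(1)}\le d .
$$
Since $\log(1/S)\ge1-S$, we get $\sum_zS_z(1)\le d$. This proves (6).

**Choice of scale.** Put $\tau_j=1+2^{-j}$ and $w_j=\mu\{|z^\top v|>\tau_j\}$ for $j\ge0$. The sequence $(w_j)$ is bounded and $w_0\ge d$, so there is a first $j$ with $w_{j+1}\le2w_j$. Let $s=w_j$. Then $s\ge2^jw_0\ge2^jd$.

Let $l=\lceil\log_2(s/d)\rceil$, so that $s/d\le2^l\le2s/d$. The construction of $\pi_\mu$ draws this value of $l$ with probability at least $d/(4s)$.

The set $F=\{z:|z^\top v|>\tau_{j+1}\}$ has mass at most $2s$. Given $l$, the process $\Pi$ therefore misses $F$ with probability at least $e^{-2d}$. Condition on both events. Then $\Pi$ is a Poisson process with intensity $\nu=2^{-l}\mu|_{F^c}$.

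The Mecke formula (Last and Penrose, 2017, Theorem 4.1) states that
$$
\mathbb E\sum_{z\in\Pi}q(z,\Pi\setminus z)=\mathbb E\int q(z,\Pi)\,d\nu(z).
$$
Together with (6), it yields
$$
\mathbb E\int_{F^c}q(z,\Pi)\,d\mu(z)\le2d\cdot2^l\le4s. \tag{7}
$$

**A good window.** Let $v_\Pi$ be the orthogonal projection of $v$ onto $V=\operatorname{span}\Pi$. Let $\xi$ be uniform on $K_\Pi$, and set
$$
a=\frac{v_\Pi+(\tau_j-\tau_{j+1})\,\xi}{\tau_j}.
$$
Since $\Pi$ misses $F$, we have $v_\Pi\in\tau_{j+1}K_\Pi$. Thus $a$ is uniform on a subset of $K_\Pi$ whose relative volume is at least $2^{-(j+2)d}\ge(d/(4s))^d$. Let $g$ be the window defined by $V$ and $a$.

If $z\notin F$ and $g(z)>1$, then either $z\notin V$ or $|z^\top\xi|>1$. By (7),
$$
\mathbb E\,\mu\{g(z)>1\}\le2s+4s=6s.
$$
By Markov's inequality, the first condition in (4) fails with probability at most $1/4$.

If $|z^\top v|>\tau_j$, then $g(z)>1$ for at least one of the choices $\xi$ and $-\xi$. These points have total mass $s$, and $\xi$ is symmetric. The second condition in (4) therefore holds with probability at least $1/2$.

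Both conditions hold together with probability at least $1/4$. Undoing the conditioning, their $\pi_\mu$-probability is at least
$$
\frac d{4s}\cdot e^{-2d}\cdot\Big(\frac d{4s}\Big)^d\cdot\frac14\ \ge\ \Big(\frac d{30s}\Big)^{2d}. \qquad\blacksquare
$$

## Appendix B. Proof of Lemma 2 (Validity and Power of the Tests)

### B.1 Concentration

We use the following standard bound. Let $Z_i=(x_i,\varepsilon_i)$ be independent, but not necessarily identically distributed. Suppose that $t\mapsto f(t,Z)$ is monotone for each $Z$, that $|f(t,Z)|\le\bar f(Z)\le1$, and that $\sum_i\mathbb E\bar f(Z_i)^2\le W$. Then, with probability at least $1-e^{-u}$,
$$
\sup_v\Big|\sum_i\big(f(x_i^\top v,Z_i)-\mathbb Ef(x_i^\top v,Z_i)\big)\Big|\lesssim\sqrt{W(d+u)}+u .
$$

To see this, note that each condition $f(x^\top v,Z)>y$ confines $x^\top v$ to a half-line. The class therefore has VC-subgraph dimension $O(d)$. Symmetrization, the uniform covering bound (van der Vaart and Wellner, 1996, Theorem 2.6.7) and Dudley's integral bound the expected supremum by $O(\sqrt{dW})$. Talagrand's inequality, in the form of Klein and Rio (2005), gives the tail.

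Taking $u=\zeta W$, we can fix an absolute constant $\zeta\in(0,1)$ with the following property.

> **(M)** If $W\ge d/\zeta$, the supremum is at most $W/2000$ with probability at least $1-e^{-\zeta W}$.

Next, fix an absolute constant $C_1$ such that, for all $u\ge d$ and $s\ge C_1u$,
$$
s/2\ge d/\zeta\qquad\text{and}\qquad e^{\zeta s/2}\Big(\frac d{30s}\Big)^{2d}>2e^{5u}. \tag{8}
$$

Windows are positively homogeneous, so
$$
W(g)=\mu_b\{g(z)>1\},\qquad\sum_i\phi(t_i(v))=\mu_b\{g(z)\wedge|z^\top v|>1\}. \tag{9}
$$
Splitting by the sign of $x_i^\top v$ writes $\phi(t_i(v))$ as a sum of two monotone functions of $x_i^\top v$. Each is bounded by $\phi(g(x_i))\le1$.

### B.2 From the sample to the population

Let $\bar\mu_b=n\operatorname{Law}(x/b(U))$ be the expectation of $\mu_b$.

**Lemma 3.** *Fix a positive envelope $b$ and a number $u\ge d$. With probability at least $1-2e^{-5u}$, every $v$ with $\bar\mu_b\{|z^\top v|>2\}\ge C_1u$ satisfies*
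$$
\mu_b\{|z^\top v|>1\}\ge\tfrac13\,\bar\mu_b\{|z^\top v|>2\}.
$$

*Proof.* Put $\bar W(g)=\bar\mu_b\{g(z)>1\}$. Call $g$ *atypical* if $\bar W(g)\ge d/\zeta$ and, for some $v$, the sum $\sum_i\phi(t_i(v))$ differs from its mean by more than $\bar W(g)/1000$.

By (M), a fixed window is atypical with probability at most $2e^{-\zeta\bar W(g)}$. By Fubini's theorem and Markov's inequality, with probability at least $1-2e^{-5u}$,
$$
\int e^{\zeta\bar W(g)}\mathbf 1\{g\text{ is atypical}\}\,d\pi_{\bar\mu_b}(g)\le e^{5u}.
$$

On this event, apply Lemma 1 to $\bar\mu_b$ and $v$. The windows satisfying (4) have $\bar W(g)\ge s/2$. By (8), at least one of them is not atypical. For that window,
$$
\mu_b\{|z^\top v|>1\}\ge\sum_i\phi(t_i(v))\ge\frac s2-\frac{24s}{1000}\ge\frac s3. \qquad\blacksquare
$$

### B.3 A single envelope

Fix $b=\tilde b_c\vee\tilde b_{c'}$ and condition on the covariates. The function $b$ is positive, continuous and nondecreasing, and $p/b(p)$ is nondecreasing. Hence $\lambda$ is nondecreasing, and
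$$
\lambda(t)\le\frac1{b(1)},\qquad t\lambda(t)\ge\phi(t),\qquad\mathbb E|\lambda(t)\varepsilon_i|^\alpha\le\phi(t). \tag{10}
$$
The second inequality holds because $b(\phi(t))\le t$ whenever $\phi(t)>0$. The third holds because $b\ge b_c$ gives $\sigma\lambda(t)\le\phi(t)^{1-\gamma}=\phi(t)^{1/\alpha}$.

Call a window with $W=W(g)\ge d/\zeta$ *bad* if one of the following fails for some $v$:
$$
|T_g(\theta^*,v)|\le\frac W{500}, \tag{11}
$$
$$
\sum_i\phi(t_i(v))\,\mathbf 1\{|\varepsilon_i|\le2b(1)\}\ge\frac12\sum_i\phi(t_i(v))-\frac W{1000}. \tag{12}
$$

**Bad windows are rare.** For all real $w$, we have $|\psi(w)-w|\le|w|^\alpha$ and $\psi(w)^2\le|w|^\alpha$. Since $\mathbb E\varepsilon_i=0$, (10) gives $|\mathbb ET_g(\theta^*,v)|\le W/1000$.

The $i$th summand of $T_g(\theta^*,v)$ is monotone in $x_i^\top v$. It is bounded in absolute value by $|\psi(\lambda(g(x_i))\varepsilon_i)|$, whose second moment is at most $\phi(g(x_i))$. By (M), (11) fails with probability at most $e^{-\zeta W}$.

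Since $\mathbb E|\varepsilon_i|\le\sigma\le b(1)$, each indicator in (12) has mean at least $1/2$. Two applications of (M) show that (12) fails with probability at most $2e^{-\zeta W}$.

By Fubini's theorem and Markov's inequality, with probability at least $1-3e^{-5k}$,
$$
\int e^{\zeta W(g)}\mathbf 1\{g\text{ is bad}\}\,d\pi_{\mu_b}(g)\le e^{5k}. \tag{13}
$$

**Validity.** Every window that rejects $\theta^*$ is bad. So (13) implies that $\theta^*$ passes $b$.

**Power.** Assume (13). Write $\theta=\theta^*+500v$, and suppose that $\mu_b\{|z^\top v|>2\}\ge C_1k$. Apply Lemma 1 to $\mu_b$ and $v$. Consider a window that satisfies (4) and is not bad. By (8) and (9), it has $W\ge s/2\ge d/\zeta$ and $\sum_i\phi(t_i(v))\ge W/48$.

Put $\lambda_i=\lambda(t_i(v))$ and $w_i=\lambda_i\varepsilon_i/1000$. The $i$th summand of $T_g(\theta^*,v)-T_g(\theta,v)$ equals
$$
\operatorname{sgn}(x_i^\top v)\big[\psi(w_i)-\psi(w_i-\tfrac12\lambda_ix_i^\top v)\big],
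$$
which is nonnegative. If $|\varepsilon_i|\le2b(1)$, then $|w_i|\le1/2$ by (10), and the summand is at least
$$
\tfrac12\min\{\lambda_i|x_i^\top v|,\,1\}\ge\tfrac12\phi(t_i(v)).
$$
By (12),
$$
T_g(\theta^*,v)-T_g(\theta,v)\ge\frac W{192}-\frac W{2000}>\frac{2W}{500}.
$$
Together with (11), this shows that $g$ rejects $\theta$.

By (8), the integral of $e^{\zeta W(g)}$ over the windows satisfying (4) exceeds $2e^{5k}$. By (13), the bad windows account for at most $e^{5k}$ of it. Hence $\theta$ does not pass $b$. We have shown that, under (13),
$$
\theta\text{ passes }b\quad\Longrightarrow\quad\mu_b\{|z^\top(\theta-\theta^*)|>1000\}<C_1k. \tag{14}
$$

### B.4 All envelopes

First consider the classes $c'$ with $\tilde\sigma'<4n\tilde\sigma/\delta$. If $\tilde\sigma'\le\tilde\sigma/\sqrt n$, then $b=\tilde b_c$. The number of distinct envelopes is therefore at most
$$
(J+1)\big(\log_2(4n^{3/2}/\delta)+1\big)\le15L\log^2n\le15e^{2k}.
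$$
For all of them, both (13) and the conclusion of Lemma 3 with $u=k$ hold outside an event of probability at most $75e^{-3k}\le\delta/4$.

Now consider the classes with $\tilde\sigma'\ge4n\tilde\sigma/\delta$. By Markov's inequality, $\sum_i|\varepsilon_i|\le4n\sigma/\delta$ with probability at least $1-\delta/4$. On this event, $\sum_i|\varepsilon_i|\le b(1)$ for all these classes. Then $|T_g(\theta^*,v)|\le1/1000$, and every indicator in (12) equals one. No window is bad, so (13) holds.

For such a class, $b=\tilde b_{c'}$. This is a scalar multiple of an envelope from the first group, namely one with $\sqrt n\,\tilde\sigma\le\tilde\sigma'<2\sqrt n\,\tilde\sigma$. The conclusion of Lemma 3 quantifies over all $v$, so it is unchanged when $b$ is rescaled.

With probability at least $1-\delta$, then, validity, (14) and the conclusion of Lemma 3 hold for every $c'$. Let $\theta$ pass $b$, and put $\Delta=\theta-\theta^*$. Combining (14) with Lemma 3 at $v=\Delta/1000$ gives
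$$
\bar\mu_b\{|z^\top\Delta|>2000\}<3C_1k .
$$
By (2),
$$
H_{c,c'}(\Delta/8000)\le\frac1n+\Pr\big(|x^\top\Delta|>2000\,b(U)\big)\le\frac{1+3C_1k}n .
$$
This proves Lemma 2 with $C_0=3C_1+1$. ∎

## Appendix C. Proof of Theorem 2 (Efficient Pivot Estimator)

We may assume that $Q(s)>0$. Choose $C_2$ large enough that $ns\ge C_1(d+L)$ and $ns/3>dhG$.

**The covariates.** Apply Lemma 3 with $b\equiv1$ and $u=d+L$. Its event has probability at least $1-\delta/2$. Let $\|v\|=1$ and $0<t<Q(s)$, so that $\Pr(|x^\top v|>t)\ge s$. The lemma, applied to $2v/t$, shows that more than $dhG$ samples satisfy $|x_i^\top v|>t/2$.

The algorithm removes only $dhG$ samples. The remaining covariates therefore always span $\mathbb R^d$, and
$$
N(v)\ge\tfrac12Q(s)\|v\|\qquad\text{for all }v. \tag{15}
$$

**The noise.** Condition on such covariates. They determine the spanners and the norm $N$. Each interpolating parameter equals $\theta^*+\sum_i\varepsilon_iw_i$, where $(w_i)$ is the dual basis of its spanner. The spanner property gives $N(w_i)\le2$.

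By John's theorem, there is a Hilbert norm $|\cdot|$ with $N\le|\cdot|\le\sqrt d\,N$. A group average $\bar\theta$ involves $dh$ independent centered noise variables. Symmetrization and the inequality $\|\cdot\|_2\le\|\cdot\|_\alpha$ give
$$
\mathbb EN(\bar\theta-\theta^*)\le\frac2h\,\mathbb E\Big(\sum_i\varepsilon_i^2|w_i|^2\Big)^{1/2}\le\frac{4\sqrt d\,\sigma(dh)^{1/\alpha}}h\le4d^{3/2}\sigma p^\gamma .
$$

Put $\rho=16d^{3/2}\sigma p^\gamma$. The group averages are independent, and each is within $N$-distance $\rho$ of $\theta^*$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are this close, except with probability at most $e^{-G/8}\le\delta/2$.

In that case, the selected ball has radius at most $2\rho$ and contains an average within $\rho$ of $\theta^*$. Hence $N(\widehat\theta-\theta^*)\le3\rho$, and (15) completes the proof. ∎

## Appendix D. Proofs of Corollaries

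### D.1 Proof of Corollary 1 (Upper Bound on the Price)

Let $r(c')\le2r(c)$. For $p\in[\eta,1]$,
$$
\frac{b_{c'}(p)}{b_c(p)}\le2\Big(\frac p{\sqrt\eta}\Big)^{\gamma'-\gamma}\le2\eta^{-|\gamma'-\gamma|/2}.
$$
If $\sigma'=\sigma$, the hypothesis says that $\eta^{\gamma'-\gamma}\le4$, and the ratio $p^{\gamma'-\gamma}$ is at most $4$. In every case of the corollary, therefore, $b_c\vee b_{c'}\le4Ab_c$ on $[\eta,1]$.

It follows that $H_{c,c}(v/(4A))\le H_{c,c'}(v)+\eta$, and so $\omega_{c,c'}(\eta)\le4A\,\omega_{c,c}(2\eta)$. Since $n'\ge L$ and $L/(4n')\ge2\eta$, Theorem 3 gives $\omega_{c,c}(2\eta)\le2R_{n'}(c)$. Now apply (3). ∎

### D.2 Proof of Corollary 2 (Pivot Estimators)

Suppose that $0<t<Q(2\eta/p)$ and $t\|v\|>b_c(p)\vee b_{c'}(p)$. Then
$$
H_{c,c'}(v)\ge\Pr(|x^\top v|\ge t\|v\|)\,\Pr(U\le p)\ge2\eta .
$$
Hence $\omega_{c,c'}(\eta)\le(b_c(p)\vee b_{c'}(p))/Q(2\eta/p)$, and (3) gives the claim. ∎

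### D.3 Proof of Corollary 3 (Worst-Case Price)

Let $M=\eta^{-(\gamma_0+\gamma_1)/2}$ and $x=\rho S$, where $S$ is uniform on $\{\pm1\}^d$. The independent factor $\rho$ equals $M$ with probability $12\eta$ and $1$ otherwise. Since $\Sigma$ is a multiple of the identity, we may compute the price in the Euclidean norm.

The Paley–Zygmund inequality gives $\Pr(|S^\top v|\ge\|v\|_2/2)\ge3/16$. Hence $Q(2\eta)\ge M/2$ and $Q(2/11)\ge1/2$.

Let $c_0$ have exponent $\gamma_0$ and scale $\sigma_0=M$. Let $c_1$ have exponent $\gamma_1$ and scale $\sigma_1=\eta^{-\gamma_1}$. Corollary 2 with $p=1$ gives $R_n(c_0)\lesssim1$. With $p=11\eta$, it gives $R_n(c_1)\lesssim1$.

Let $t=\epsilon\,\eta^{-(\gamma_1-\gamma_0)/2}$ with $\epsilon\le1$. In the minimum defining $H$, use the term for $c_1$ when $\rho=M$ and the term for $c_0$ when $\rho=1$. Since $1/\gamma_i\ge2$,
$$
H_{c_0,c_1}(te_1)\le12\eta\Big(\frac{tM}{\sigma_1}\Big)^{1/\gamma_1}+\Big(\frac t{\sigma_0}\Big)^{1/\gamma_0}=12\eta\,\epsilon^{1/\gamma_1}+\eta\,\epsilon^{1/\gamma_0}\le13\eta\epsilon^2 .
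$$
Choose $\epsilon^2=\ell/(13\eta)\asymp L/k$. Theorem 3 gives $r(c_0)+r(c_1)\ge t/2$ for every attainable profile. This proves the first claim.

For the second claim, take $\gamma_1=1/2$ and $\gamma_0=1/\log(1/\eta)$. Then $t\asymp\epsilon\,\eta^{-1/4}$ and $M^4=e^2/\eta$. Consequently $K_4\le3\,\mathbb E\rho^4\le3(1+12e^2)\le300$. ∎

### D.4 Proof of Corollary 4 (Power-Law Covariates)

The lower tail bound gives $Q(s)\ge(Bs)^{-1/m}$ for $s\le1/B$. By Corollary 2, for each $p\in[\ell,1]$, a constant multiple of
$$
r_p(c)=\sigma p^\gamma(\ell/p)^{1/m} \tag{16}
$$
is attainable over all classes. If $p$ is within a constant factor of $\ell$, we first increase it by a constant factor.

Theorem 2 gives the same conclusion for every $\delta$, with constants that depend on $d$. The rest of the proof uses only (16) and Theorem 3, so it covers both versions of the corollary.

**(i)** Taking $p=1$ or $p=\ell$ in (16) gives the upper bound. For the lower bound, put $I(\gamma)=\int_{\ell/2}^1u^{-m\gamma}\,du$. The upper tail bound holds for all $t>0$, so
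$$
H_{c,c}(v)\le\ell/2+B\,(\|v\|_\Sigma/\sigma)^m\,I(\gamma).
$$
By Theorem 3, uniformly in $\gamma$,
$$
R_n(c)\gtrsim\sigma\big(\ell/I(\gamma)\big)^{1/m}. \tag{17}
$$
Finally, $I(\gamma)\lesssim1$ if $\gamma<1/m$, and $I(\gamma)\lesssim\ell^{1-m\gamma}$ if $\gamma>1/m$.

**(ii)** For $p\in(0,1]$, let $c_i$ have exponent $\gamma_i$ and scale $p^{-\gamma_i}$, so that the two envelopes cross at $p$. Then
$$
H_{c_0,c_1}(v)\le B\|v\|_\Sigma^m\Big(\int_0^p(u/p)^{-m\gamma_0}du+\int_p^1(u/p)^{-m\gamma_1}du\Big)\le\frac{Bp\|v\|_\Sigma^m}m\Big(\frac1{a_0}+\frac1{a_1}\Big).
$$
Theorem 3 gives $r(c_0)+r(c_1)\gtrsim(\ell/p)^{1/m}$. Inserting the upper bounds from (i), we find a constant $\epsilon\in(0,1]$ such that
$$
A_0\,p^{a_0}+A_1(\ell/p)^{a_1}\ge\epsilon .
$$
Choose $p$ so that the first term equals $\epsilon/2$. The second term is then at least $\epsilon/2$, which yields $A_0^{1/a_0}A_1^{1/a_1}\gtrsim1/\ell$. For the converse, use (16) with $p=A_0^{-1/a_0}$.

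**(iii)** Apply the lower bound in (ii) with $\gamma_1=1/2$ and $A_0=A_1$. Its constants stay bounded as $\gamma_0\downarrow0$, and $a_0a_1/(a_0+a_1)\to(m-2)/m^2$. This proves the lower bound.

For the upper bound, (16) and (17) give
$$
r_p(c)/R_n(c)\lesssim p^{\gamma-1/m}I(\gamma)^{1/m}.
$$
The right side is log-convex in $\gamma$ by Hölder's inequality, so it is largest at $\gamma=0$ or $\gamma=1/2$. At these points it is at most a constant times $p^{-1/m}$ and $(p/\ell)^{1/2-1/m}$, respectively. For $p=\ell^{1-2/m}$, both equal $\ell^{-(m-2)/m^2}$. ∎

### D.5 Proof of Corollary 5 (When Adaptation Is Free)

**(i)** Fix $v$ with $\|v\|_\Sigma=1$, and put $X=|x^\top v|$. Choose $M>0$ such that
$$
\mathbb E[X^2\mathbf 1\{X>M\}]\le\frac1{128A^2}.
$$
Given $c=(\alpha,\sigma)$, set $t=\sigma(\ell/2)^\gamma/M$, $\sigma'=t/(8A\sqrt\ell)$ and $c'=(2,\sigma')$. Then
$$
H_{c,c'}(tv)\le\Big(\frac{tM}\sigma\Big)^{1/\gamma}+\Big(\frac t{\sigma'}\Big)^2\mathbb E[X^2\mathbf 1\{X>M\}]\le\frac\ell2+\frac\ell2 .
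$$
Theorem 3 gives $r(c)+r(c')\ge t/2$. By hypothesis, $r(c')\le2A\sigma'\sqrt\ell=t/4$. Therefore
$$
r(c)\ge\frac t4\ge\frac{\sigma(L/n)^\gamma}{12M}. \tag{18}
$$
A suitable $M$ exists whenever $\Sigma$ is finite, and it does not depend on $n$. If $K_4<\infty$, one can take $M=12A\sqrt{K_4}$.

**(ii)** In this part, constants may depend on $\mathcal D_X$ and $\alpha_0$. We have $\eta\asymp\ell$, and we write $\gamma_0=(\alpha_0-1)/\alpha_0$.

By compactness, $\kappa=\inf_{\|v\|_\Sigma=1}\mathbb E|x^\top v|$ is positive. The Paley–Zygmund inequality gives $Q(\kappa^2/4)\ge\kappa/2$. By Corollary 2 with $p=8\eta/\kappa^2$, a constant multiple of the profile $\sigma\eta^\gamma$ is attainable for all large $n$.

Suppose that $\mathbb E|x^\top v|^{1/\gamma_0}=D^{1/\gamma_0}<\infty$ for some $v$ with $\|v\|_\Sigma=1$. For $\gamma\ge\gamma_0$, Jensen's inequality gives $H_{c,c}(tv)\le(tD/\sigma)^{1/\gamma}$. By (5), $R_n(c)\gtrsim\sigma\ell^\gamma$ uniformly over $\mathcal C$. The price is therefore bounded.

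Suppose instead that this moment is infinite in every direction, and let $c_0=(\alpha_0,1)$. We claim that $\omega_{c_0,c_0}(\eta)=o(\eta^{\gamma_0})$. If not, there are $\epsilon>0$ and, along a subsequence, vectors $v_n$ with $\|v_n\|_\Sigma=1$ such that
$$
\mathbb E\min\big\{\eta^{-1},\,(\epsilon|x^\top v_n|)^{1/\gamma_0}\big\}\le1 .
$$
Pass to a further subsequence along which $v_n$ converges. Since $\eta\to0$, Fatou's lemma shows that the limiting direction has a finite moment of order $1/\gamma_0$. This is a contradiction, so the claim holds.

By (5), $R_n(c_0)=o(\eta^{\gamma_0})$. If the price were bounded along a subsequence, there would be attainable profiles with $r(2,\sigma)\lesssim\sigma\sqrt{L/n}$ for all $\sigma$ and with $r(c_0)=o(\eta^{\gamma_0})$. This contradicts (18), so the price tends to infinity. ∎
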